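# A note on source location beyond trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *Source Location* (SL) one seeks a cheapest node set $S$ in a capacitated network such that every node $v$ can send $d(v)$ flow units to $S$. Kortsarz and Nutov solved undirected SL on trees in $O(n\Delta^3)$ time, where $\Delta$ is the largest demand. We determine how the best exponent of $\Delta$ grows when trees are replaced by graphs of fixed width $w$. For undirected SL it is $2w\pm O(1)$ on graphs of pathwidth $w$. The same holds for treewidth $w$ if the costs are integers at most $\Delta$ and randomization is allowed. For directed SL it is $\Theta(2^w)$. The lower bounds hold under either of two hypotheses: that Subset Sum with target $R$ cannot be solved in time $R^{1-\varepsilon}$ times a polynomial, or Lampis's hypothesis on 3-SAT parameterized by pathwidth. We also prove an unconditional bound for undirected networks. Across a separator of fixed size $t$, keeping $\Delta^{2t-1}$ partial solutions is always sufficient and sometimes necessary, up to factors polylogarithmic in $\Delta$.

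## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ nodes with integral capacities $u(e)$, integral demands $d(v)$, and costs $c(v)$, all non-negative. Write $\lambda(v,S)$ for the value of a maximum flow from $v$ to $S$, which is infinite if $v\in S$. A set $S\subseteq V$ of *sources* is *feasible* if $\lambda(v,S)\ge d(v)$ for all $v$. The *Source Location* (SL) problem asks for a feasible set of minimum cost. In directed SL each node has two demands, and feasibility means that $\lambda(S,v)\ge d^{in}(v)$ and $\lambda(v,S)\ge d^{out}(v)$. Let $\Delta$ be the largest demand; in upper bounds we replace it by $\max\{\Delta,2\}$.

Undirected SL is polynomial for uniform costs or uniform demands, and weakly NP-hard on stars [2]. In general it is strongly NP-hard, and has a logarithmic approximation ratio [3, 18]. On trees it is pseudopolynomial [13, 18]. Kortsarz and Nutov [13] obtained the running time $O(n\Delta^3)$, and used it to solve the case $\Delta\le3$ in linear time. Bounded treewidth has been studied for two related problems. These are the variant in which all flows are routed simultaneously [1], and rooted network design, where edges are bought instead of sources. The latter can be solved in time $n\exp(O(\Delta^4w\log(w\Delta)))$ on graphs of treewidth $w$ [5].

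We ask how far the tree algorithm extends. A separator of $t$ nodes can be split by a cut in $2^t$ ways, and storing all the corresponding minimum cut values requires exponentially many numbers in general [14]. Direct dynamic programming therefore takes time $\Delta^{O(2^w)}$. We show that this is the right order of the exponent for digraphs, but that in undirected networks each separator node adds only two to the exponent.

For treewidth and pathwidth see [6]. The width of a digraph is that of its underlying graph. A *$t$-hub network* has $t$ nodes whose removal leaves components with at most $2t$ nodes each. Throughout, $t,w\ge1$ are fixed, and the hubs or the decomposition are given. The notation $O^*(\cdot)$ hides a polynomial, which may depend on $t$ or $w$, in the length of the binary input. Our running time lower bounds use the following hypotheses.

**(H1)** For no $\varepsilon>0$ can Subset Sum with target $R$ be solved in time $O^*(R^{1-\varepsilon})$.

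**(H2)** For no $\varepsilon>0$ can 3-SAT be solved in time $O^*(2^{(1-\varepsilon)p})$, given a path decomposition of width $p$ of the primal graph. (In this graph two variables are adjacent if they share a clause.)

(H1) says that the textbook dynamic program has the best exponent. (H2) is the Primal Pathwidth SETH of Lampis [15]. To our knowledge both are open. We use neither ETH nor SETH, which were recently refuted (see [17]). Our reductions are deterministic, so they also apply to randomized algorithms under the randomized forms of the hypotheses.

We also bound the size of dynamic programming tables, with no hypothesis. For $U\subseteq V$ let $\Gamma(U)$ be the set of neighbors of $U$ in $V-U$. A family $\mathcal S$ of subsets of $U$ is *representative* for $U$ if for every feasible $S^*$ there is $S\in\mathcal S$ such that $c(S)\le c(S^*\cap U)$ and $S\cup(S^*-U)$ is feasible. We prove:

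**Theorem 1.1** *Let $0<\varepsilon\le1$. The following hold for undirected* SL*, even if all costs and capacities are integers at most $\Delta$.*

*(i) Under (H1), there is no $O^*(\Delta^{2t-1-\varepsilon})$ time algorithm for $t$-hub networks of pathwidth at most $t+1$.*

*(ii) Under (H2), for $w\ge5$ there is no $O^*(\Delta^{2w-8-\varepsilon})$ time algorithm for networks of pathwidth at most $w$.*

*(iii) There are $t$-hub networks with $\Delta$ arbitrarily large and $n=O(\log\Delta)$ that contain a set $U$ with $|\Gamma(U)|\le t$, all of whose representative families have size $\Omega(\Delta^{2t-1})$.*

**Theorem 1.2** *The following hold for undirected* SL*.*

*(i) Every set $U$ with $|\Gamma(U)|\le t$ has a representative family of size $O(\Delta^{2t-1}\,\mathrm{polylog}\,\Delta)$.*

*(ii) The problem can be solved in time $O^*(\Delta^{2t-1})$ on $t$-hub networks, and in time $O^*(\Delta^{2w-1})$ on networks of pathwidth $w$.*

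*(iii) On networks of treewidth $w$ it can be solved in time $O^*(\Delta^{4w+2})$. If the costs are integers at most $C$, where $C\ge1$, it can be solved in expected time $O^*(C\Delta^{2w+1})$.*

Thus under (H1) the best exponent for $t$-hub networks is exactly $2t-1$. For pathwidth $w\ge2$ it lies between $2w-3$ and $2w-1$. In particular, the exponent 3 of [13] is attainable at pathwidth 2 but not at pathwidth 4. For treewidth with arbitrary costs a factor of two remains between our bounds on the exponent, and we do not improve the running time on trees.

**Theorem 1.3** *Directed* SL *can be solved in time $O^*(\Delta^{O(2^w)})$ on networks of treewidth $w$. Under either (H1) or (H2), for $w\ge4$ and $0<\varepsilon\le1$ it has no $O^*(\Delta^{2^{w-3}-1-\varepsilon})$ time algorithm, even on acyclic networks of pathwidth at most $w$ with $d^{in}\equiv0$.*

Large capacities are not needed for these results.

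**Corollary 1.4** *On simple graphs of pathwidth $w$ with unit capacities, undirected* SL *can be solved with $n^{2w+O(1)}$ arithmetic operations, and directed* SL *with $n^{O(2^w)}$. Under either (H1) or (H2), for large $w$ the exponent of $n$ must be at least $2w-O(1)$ and $\Omega(2^w)$, respectively.*

The main new steps are a gadget that makes $t$ nodes carry $2t-1$ independent equations (Lemma 2.2), and an uncrossing argument for cuts that are only nearly tight (Lemma 3.3). For exactly tight cuts, spanning by a laminar family is well known, see Jain [10]. The number $2t-1$ is related to the cut dimension bound of [16]. The tree in Lemma 3.1 is Kolmogorov's OrderedCuts tree [12], and a similar subtree structure is used for uniform demands in digraphs in [9]. Pruning tables to representative families follows [4], and recording cut values on a separator goes back to [8]. Lemma 2.1 uses encodings familiar from lower bounds for integer programming [7, 11].

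For $X\subseteq V$ let $u(X)$ be the total capacity of the edges leaving $X$, and let $d(X)$ be the largest demand in $X$, with $d(\emptyset)=0$. In an undirected network, call $X$ *deficient* if $u(X)<d(X)$. By the Max-Flow-Min-Cut Theorem, the feasible sets are those that meet all deficient sets.

Sections 2, 3, and 4 contain the proofs of the three theorems, in this order. Corollary 1.4 is proved at the end of Section 4.

## 2 Proof of Theorem 1.1

Our reductions pass through the problem of deciding whether a *system*
$$\sum_{j=1}^k a_{ij}x_j=b_i\qquad(i=1,\dots,m)$$
with non-negative integral data has a solution $x\in\{0,1\}^k$. Let $N=\sum_{i,j}a_{ij}$. The system has *bandwidth* $\beta$ if the non-zero entries of each column lie within $\beta$ consecutive rows. We may assume that no column is zero and that $b_i\le\sum_ja_{ij}$. We may also append zero rows.

**Lemma 2.1** *Fix $m\ge1$, $\beta\ge3$, and $0<\varepsilon\le1$.*

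*(i) If systems with $m$ rows can be solved in time $O^*(N^{m-\varepsilon})$, then (H1) fails.*

*(ii) If systems of bandwidth $\beta$ can be solved in time $O^*(N^{\beta-2-\varepsilon})$, then (H2) fails.*

**Proof:** (i) Take a Subset Sum instance with $k$ numbers, each at most the target $R$. Write all numbers with $m$ digits in base $Q=\lfloor R^{1/m}\rfloor+1$, least significant first. Let $a_{ij}$ be the $i$th digit of the $j$th number, and $R_i$ the $i$th digit of $R$. A vector $x$ selects numbers of sum $R$ if, and only if, there are carries $\kappa_1,\dots,\kappa_{m-1}\in\{0,\dots,k\}$ such that
$$\sum_ja_{ij}x_j=R_i+Q\kappa_i-\kappa_{i-1}\qquad(i=1,\dots,m),$$
where $\kappa_0=\kappa_m=0$. Trying all carries with non-negative right-hand sides gives polynomially many systems with $N=O(kR^{1/m})$. They can be solved in time $O^*(R^{1-\varepsilon/m})$.

(ii) Let $\mu=\beta-2$, and take a 3-CNF formula with a path decomposition $X_1,\dots,X_L$ of width $p$. Put $X_{L+1}=\emptyset$. After repeating bags, we can assign each clause to a bag containing its variables, with at most one clause per bag.

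The variables occupy intervals of bags. So they can be colored with $p+1$ colors, with no color repeated in a bag. Write the color of $v$ as a pair $(\rho(v),e(v))$, where $1\le\rho(v)\le\mu$ and $0\le e(v)<\lceil(p+1)/\mu\rceil$.

For $v\in X_l$ introduce an unknown $x_{l,v}$. It stands for $v$ if $l$ is even, and for the negation of $v$ if $l$ is odd. For $l=1,\dots,L$ in turn we write a clause row followed by $\mu$ copying rows. The $\rho$th copying row is
$$\sum_v2^{e(v)}(x_{l,v}+x_{l+1,v})=\sum_v2^{e(v)},$$
where $v$ ranges over the variables of $X_l\cap X_{l+1}$ with $\rho(v)=\rho$. By uniqueness of binary expansions, it holds exactly when $x_{l+1,v}=1-x_{l,v}$ for all these $v$.

The clause row is zero if $X_l$ has no clause. Otherwise let $x,x',x''$ be the unknowns of the clause in bag $l$, omitting terms for a shorter clause. Let $J\subseteq\{0,\dots,7\}$ be the set of values of $x+2x'+4x''$ for which the clause is satisfied. With new unknowns $y_g$, the row is
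$$x+2x'+4x''+\sum_{g\in J}(16-g)y_g=16.$$
Exactly one $y_g$ must be 1, so this row can be satisfied exactly when the clause is.

Hence the system is solvable if, and only if, the formula is satisfiable. The rows containing $x_{l,v}$ lie within $\mu+2=\beta$ consecutive rows, and $N=O^*(2^{p/\mu})$. The assumed algorithm takes time $O^*(2^{(1-\varepsilon/\mu)p})$. □

We now turn a system with $m=2q-1$ rows into a network. Let $H=\{h_1,\dots,h_q\}$ be a set of *hubs*. Associate with each row $i$ two sets $P_i\subseteq A_i\subseteq H$:
$$P_{2l-1}=A_{2l-1}=\{h_l\},\qquad P_{2l}=\{h_l,h_{l+1}\},\qquad A_{2l}=\{h_1,\dots,h_{l+1}\}.$$
The sets $A_i$ are distinct and form a laminar family that includes $H$. Write $i\preceq r$ if $A_i\subseteq A_r$, and note that this is equivalent to $P_i\subseteq A_r$. Let $\nu_i$ be the number of rows $r$ with $i\preceq r$.

For each column $j$, with $m_j$ non-zero entries, build a star with center $y_j$ and one leaf $z_{ij}$ for each $i$ with $a_{ij}>0$.

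- Each edge $y_jz_{ij}$ has capacity 2.
- The leaf $z_{ij}$ is joined to each hub of $P_i$ by an edge of capacity $2(a_{ij}+1)/|P_i|$.
- The center $y_j$ is joined by an edge of capacity $2m_j$ to one hub $h(j)$, chosen among the neighbors of its leaves.
- The costs are $c(y_j)=m_j$ and $c(z_{ij})=2\nu_ia_{ij}+1$. All demands in the star are zero.

Let $C_j=m_j+2\sum_i\nu_ia_{ij}$ be the total cost of the leaves.

Let $S_j$ be a set of sources in star $j$, and count only edges with an end in this star. Let $e_j(r)$ be the capacity of the cut defined by $A_r$. The minimum capacity of a cut defined by $A_r\cup Y$, over all sets $Y$ of non-source nodes of the star, has the form $e_j(r)-\ell_j(r)$. We call $\ell_j(r)\ge0$ the *loss*.

**Lemma 2.2** *We have $c(S_j)+\sum_r\ell_j(r)\ge C_j$. Equality holds in exactly two cases:*

*(a) $S_j=\{y_j\}$, and then $\ell_j(r)=2\sum_{i\preceq r}a_{ij}$ for all $r$;*

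*(b) $S_j$ is the set of all leaves, and then $\ell_j(r)=0$ for all $r$.*

**Proof:** Suppose that $y_j\in S_j$. Then the leaves can be placed independently. Putting $z_{ij}$ into $Y$ changes the cut by $2-2(a_{ij}+1)=-2a_{ij}$ if $P_i\subseteq A_r$, and increases it otherwise. So $\ell_j(r)$ is the sum of $2a_{ij}$ over the non-source leaves with $i\preceq r$. Hence $c(S_j)+\sum_r\ell_j(r)$ equals $C_j$ plus the number of source leaves.

Suppose that $y_j\notin S_j$. Passing from $Y=\emptyset$ to $Y=\{y_j\}$ leaves the cut capacity unchanged if $h(j)\in A_r$, and increases it otherwise. So if all leaves are sources, then all losses are zero and equality holds.

In general, put $y_j$ into $Y$ if $h(j)\in A_r$, and then add every non-source leaf $z_{ij}$ with $i\preceq r$. Such a leaf saves $2a_{ij}$ if $y_j\notin Y$, and $2a_{ij}+4$ if $y_j\in Y$. The latter case occurs for $A_r=H$. Summed over $r$, each non-source leaf saves at least $2\nu_ia_{ij}+4=c(z_{ij})+3$. Thus the inequality is strict if there is such a leaf. □

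Let $K$ be one more than the sum of $\sum_jC_j$ and all capacities defined so far. We complete the network with a tree, the *skeleton*, on nodes $v_1,\dots,v_m$ and a root $s$. Here $v_{2l-1}=h_l$, and the other nodes are new. The parent of $v_i$ is the node $v_r$ for which $A_r$ is the smallest set properly containing $A_i$. If $A_i=H$, the parent is $s$. The edge from $v_i$ to its parent has capacity $|A_i|K$. Set $c(s)=d(s)=0$, and
$$c(v_r)=K,\qquad d(v_r)=|A_r|K+\sum_je_j(r)-2\sum_{i\preceq r}b_i .$$
The *budget* is $B=\sum_jC_j-2\sum_i\nu_ib_i$, which is less than $K$.

Since $\sum_je_j(r)\ge2\sum_{i\preceq r}\sum_ja_{ij}\ge2\sum_{i\preceq r}b_i$, we have
$$|A_r|K\le d(v_r)<(|A_r|+1)K.\tag{1}$$
So all costs and capacities are at most $\Delta$, and $\Delta=O(m^2N)$.

**Lemma 2.3** *A set $S$ containing $s$ is feasible and has cost at most $B$ if, and only if, it arises from a solution $x$ of the system as follows: besides $s$, it consists of the centers of the stars with $x_j=1$ and the leaves of the stars with $x_j=0$.*

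**Proof:** In both directions $S$ contains no node $v_r$. Let $S_j$ be the part of $S$ in star $j$.

Any cut separating $v_r$ from $S$ contains an edge of the skeleton path from $v_r$ to $s$. Skeleton capacities are positive multiples of $K$, and they increase strictly along this path. By (1), the cut can have capacity below $d(v_r)$ only if its sole skeleton edge joins $v_r$ to its parent. In that case the hubs on the side of $v_r$ are exactly those of $A_r$. Therefore $S$ is feasible if, and only if,
$$\sum_j\ell_j(r)\le2\sum_{i\preceq r}b_i\qquad\text{for all }r.\tag{2}$$

Suppose that (2) holds and $c(S)\le B$. Adding these inequalities gives
$$\sum_j\Big(c(S_j)+\sum_r\ell_j(r)\Big)\le\sum_jC_j .$$
By Lemma 2.2, each star is in case (a) or (b), and every inequality in (2) is an equality. Put $x_j=1$ in case (a) and $x_j=0$ in case (b). Then $\sum_{i\preceq r}(\sum_ja_{ij}x_j-b_i)=0$ for all $r$. Induction on $|A_r|$ shows that $x$ solves the system.

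Conversely, if $S$ arises from a solution, then Lemma 2.2 gives equality in (2) and $c(S)=B$. □

As $s$ has cost zero, the system is solvable exactly when the optimum is at most $B$. We can now prove the three parts of the theorem.

For (i) take $q=t$. Removing $H$ leaves a path on $t$ nodes and stars on at most $2t$ nodes. So we have a $t$-hub network of pathwidth at most $t+1$. Apply Lemma 2.1(i) with $m=2t-1$.

For (ii) let $\tau=w-2$, and take a system of bandwidth $\beta=2\tau-2$. For each star there is an $l$ such that its adjacent hubs are among $h_l,\dots,h_{l+\tau-1}$. Assign the star to this $l$. Write $v_{2q}=s$ and $D_l=\{v_{2l},h_l,\dots,h_{l+\tau-1}\}$, ignoring hubs with index above $q$. For $l=1,\dots,q$ list the following bags:

- the bag $D_l$;
- the bags $D_l\cup\{y_j,z_{ij}\}$ of the stars assigned to $l$, star by star;
- the bag $D_l\cup D_{l+1}$, if $l<q$.

This is a path decomposition of width at most $\tau+2=w$. Since $\beta-2=2w-8$, Lemma 2.1(ii) applies.

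For (iii) let $m=2t-1$ and $Q=2^\kappa$, and consider the system
$$\sum_{e=0}^{\kappa-1}2^e(x_{i,e}+x'_{i,e})=Q-1\qquad(i=1,\dots,m).$$
It has $Q^m$ solutions, namely those with $x'_{i,e}=1-x_{i,e}$ throughout. Its network has $n=O(\kappa)$ and $\Delta=\Theta(Q)$. Let $U$ consist of the stars of the unprimed unknowns, so $\Gamma(U)\subseteq H$. Let $S^*$ arise from a solution. The primed unknowns determine the unprimed ones. So by Lemma 2.3, the only $S\subseteq U$ with $c(S)\le c(S^*\cap U)$ for which $S\cup(S^*-U)$ is feasible is $S^*\cap U$. A representative family must contain all $Q^m$ of these sets. Theorem 1.1 follows.

## 3 Proof of Theorem 1.2

We first express feasibility across a separator as an inequality $f+g\ge\Delta$ between two functions that are submodular on intersecting sets. We then show that only $2t-1$ values of $f$ need to be known exactly. We use the standard inequalities
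$$u(X)+u(Y)\ge u(X\cap Y)+u(X\cup Y),\tag{3}$$
$$u(X)+u(Y)\ge u(X-Y)+u(Y-X).\tag{4}$$

**Lemma 3.1** *One can compute in polynomial time a rooted tree $\mathcal T$ on $V$, not necessarily a subgraph of $G$, such that demands do not decrease towards the root and every inclusion-minimal deficient set is connected in $\mathcal T$.*

**Proof:** Number the nodes so that $d(v_1)\ge\dots\ge d(v_n)$. Call $X$ an *$i$-set* if its first node is $v_i$. Let $R_1=V$. For $i\ge2$ let $R_i$ be inclusion-minimal among the $i$-sets that minimize $u$. It is found by one minimum cut computation.

Let $2\le i<j$. If $v_j\in R_i$, then $R_i\cup R_j$ is an $i$-set and $R_i\cap R_j$ is a $j$-set. By (3) and the minimality of $R_j$ we get $R_j\subseteq R_i$. If $v_j\notin R_i$, then $R_i-R_j$ is an $i$-set and $R_j-R_i$ is a $j$-set. In the same way (4) gives $R_i\cap R_j=\emptyset$.

So the sets $R_i$ are distinct and laminar. Let the parent of $v_j$ be $v_i$, where $R_i$ is the smallest of these sets properly containing $R_j$. Then parents precede their children, and $R_i$ consists of $v_i$ and its descendants.

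Let $X$ be a minimal deficient set, with first node $v_i$. Since $X\cup R_i$ is an $i$-set, (3) gives $u(X\cap R_i)\le u(X)$. So $X\cap R_i$ is deficient, and $X\subseteq R_i$.

Now let $v_j\in R_i-X$. Since $R_j-X$ is a $j$-set, (4) gives $u(X-R_j)\le u(X)$. The set $X-R_j$ contains $v_i$, so it is deficient, and $X\cap R_j=\emptyset$. Thus $X$ contains the tree path from each of its nodes to $v_i$. □

For $a\in V$ let $a=a_0,a_1,\dots,a_k$ be the path from $a$ to the root of $\mathcal T$. Define non-negative node weights by $\pi_a(a_i)=d(a_i)-d(a_{i-1})$ for $i\ge1$, and $\pi_a(v)=0$ for all other $v$. For any $X$ containing $a$,
$$\pi_a(V-X)\ge\Delta-d(X),\quad\text{with equality if $X$ is connected in }\mathcal T.\tag{5}$$
Indeed, if $a_i$ is the last node of the path in $X$, then the later nodes have total weight $\Delta-d(a_i)$. If $X$ is connected, then it contains $a_0,\dots,a_i$, and $d(X)=d(a_i)$.

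For non-empty $A\subseteq V$ let $\langle A\rangle$ be the node set of the smallest subtree of $\mathcal T$ containing $A$. The weights $\pi_a$, $a\in A$, all agree outside $\langle A\rangle$. We denote their common restriction to $V-\langle A\rangle$ by $\pi_A$.

Fix disjoint sets $U,T$ with $\Gamma(U)\subseteq T$ and $|T|\le t$, and let $W=V-U$. Let $u_U$ be the cut function of the edges with an end in $U$, and let $u_W$ be that of the remaining edges. For $S\subseteq U$, $Z\subseteq W$, and $\emptyset\ne A\subseteq T$ define
$$f_S(A)=\min\{u_U(A\cup Y)+\pi_A(U-Y):\ \langle A\rangle\cap U\subseteq Y\subseteq U-S\},$$
$$g_Z(A)=\min\{u_W(Y)+\pi_A(W-Y):\ \langle A\rangle\cap W\subseteq Y\subseteq W-Z,\ Y\cap T=A\}.$$
The minimum of an empty set is $\infty$. The value $f_S(A)$ is found by one minimum cut computation, since the node weights can be modeled by edges to a node of $A$.

Call $S\subseteq U$ *valid* if it meets every deficient subset of $U$. This means that $S\cup W$ is feasible, so it can be tested in polynomial time. A function $f$ from the non-empty subsets of $T$ to $\mathbb Z_{\ge0}\cup\{\infty\}$ is *intersecting submodular* if $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ whenever $A\cap B\ne\emptyset$.

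**Lemma 3.2** *The functions $f_S$ and $g_Z$ are intersecting submodular. The set $S\cup Z$ is feasible if, and only if, $S$ is valid, $Z$ meets every deficient subset of $W-T$, and $f_S+g_Z\ge\Delta$.*

**Proof:** Let $a\in A\cap B$. We may assume that $f_S(A)$ and $f_S(B)$ are finite, attained by $Y_A$ and $Y_B$. We have $\langle A\cap B\rangle\subseteq\langle A\rangle\cap\langle B\rangle$ and $\langle A\cup B\rangle=\langle A\rangle\cup\langle B\rangle$. So $Y_A\cap Y_B$ is a candidate for $f_S(A\cap B)$, and $Y_A\cup Y_B$ is a candidate for $f_S(A\cup B)$. All four weight terms can be evaluated with the same additive function $\pi_a$. The required inequality now follows from (3) for $u_U$. The proof for $g_Z$ is identical.

For the second statement, note that
$$f_S(A)+g_Z(A)=\min\{u(X)+\pi_A(V-X):\ \langle A\rangle\subseteq X\subseteq V-(S\cup Z),\ X\cap T=A\}.$$
If $S\cup Z$ is feasible, then every such $X$ has $u(X)\ge d(X)$, and (5) gives $f_S+g_Z\ge\Delta$. The other two conditions are clearly necessary.

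Conversely, suppose that $S\cup Z$ misses a minimal deficient set $X$, and let $A=X\cap T$. If $A=\emptyset$, then $u(X)=u(X\cap U)+u(X\cap W)$. So $X\cap U$ or $X\cap W$ is deficient, and one of the first two conditions fails. If $A\ne\emptyset$, then $\langle A\rangle\subseteq X$ by Lemma 3.1. Equality in (5) gives $f_S(A)+g_Z(A)\le u(X)+\Delta-d(X)<\Delta$. □

Two sets $A,B$ *overlap* if $A\cap B$, $A-B$, and $B-A$ are all non-empty. When $f(A)$ and $f(B)$ are finite, their *gap* is
$$\gamma_f(A,B)=f(A)+f(B)-f(A\cap B)-f(A\cup B)\ge0.$$

Let $\eta=2^{-t}$ and $M=(2^t+1)\Delta$. Put $[x]=\lfloor\log_{1+\eta}x\rfloor$ for integers $x\ge1$, and $[0]=-1$. Then $[x]=[x']$ implies $|x-x'|\le\eta x$. The *profile* of an intersecting submodular function $f$ records:

- which sets $A$ have $f(A)\le M$, and $[f(A)]$ for these sets;
- the value $[\gamma_f(A,B)]$ for all overlapping $A,B$ such that $f\le M$ on $A$, $B$, $A\cap B$, and $A\cup B$.

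For fixed $t$ the number of profiles is polylogarithmic in $\Delta$. We will use the next lemma with $k=1$ and $k=2$.

**Lemma 3.3** *Let $f_1,\dots,f_k,g$ be intersecting submodular, let $f=\sum_jf_j$, and suppose that $f+g\ge\Delta$. Then there is a laminar family $\mathcal L$ of non-empty subsets of $T$, with $f\le M$ on $\mathcal L$, that has the following property. If each $f'_j$ is intersecting submodular with the same profile as $f_j$, and $f'=\sum_jf'_j$ agrees with $f$ on $\mathcal L$, then $f'+g\ge\Delta$.*

**Proof:** Let $\sigma=f+g-\Delta\ge0$ be the slack. Scan the sets $A$ with $\sigma(A)\le2^t\Delta$ in order of non-decreasing slack. Add $A$ to $\mathcal L$ if it overlaps no set already there. Every scanned set has $f(A)\le M$, so all $f_j(A)$ and $f'_j(A)$ are at most $M$.

Let $r(A)$ be the number of members of $\mathcal L$ that overlap $A$. Singletons overlap nothing, and $\mathcal L$ has fewer than $t$ other members. So $r(A)\le t$.

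If $B\in\mathcal L$ overlaps $A$, then
$$r(A\cap B)<r(A),\qquad r(A\cup B)<r(A).\tag{6}$$
Indeed, a set that overlaps neither $A$ nor $B$ overlaps neither $A\cap B$ nor $A\cup B$. So every member of $\mathcal L$ counted on the left is counted on the right, while $B$ is counted only on the right.

Let $e=f'-f$ on the scanned sets. We prove by induction on $r(A)$ that
$$2^{r(A)}\sigma(A)\le2^t\Delta\quad\text{implies}\quad|e(A)|\le\eta\,2^{r(A)}\sigma(A).\tag{7}$$
A set $A$ satisfying the premise was scanned. If $A\in\mathcal L$, then $e(A)=0$; this covers the case $r(A)=0$.

Otherwise $A$ overlaps some $B\in\mathcal L$ with $\sigma(B)\le\sigma(A)$. Let $\gamma=\gamma_f(A,B)$. Since $g$ is intersecting submodular,
$$\sigma(A\cap B)+\sigma(A\cup B)+\gamma\le\sigma(A)+\sigma(B)\le2\sigma(A).\tag{8}$$
All terms on the left are non-negative. By (6) and (8), both $A\cap B$ and $A\cup B$ satisfy the premise of (7). In particular all four sets were scanned, so the profile of every $f_j$ records the gap of $A,B$. Summing over $j$, we see that $\gamma'=\gamma_{f'}(A,B)$ satisfies $|\gamma'-\gamma|\le\eta\gamma$.

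As $e(B)=0$, we have $e(A)=e(A\cap B)+e(A\cup B)+\gamma'-\gamma$. The induction hypothesis and (8) give
$$|e(A)|\le\eta\,2^{r(A)-1}\big(\sigma(A\cap B)+\sigma(A\cup B)+\gamma\big)\le\eta\,2^{r(A)}\sigma(A).$$
This proves (7).

Now take any non-empty $A\subseteq T$. If $\sigma(A)\le\Delta$, then (7) gives $|e(A)|\le\sigma(A)$, so $f'(A)+g(A)\ge\Delta$. Suppose that $\sigma(A)>\Delta$. If $f_j(A)>M$ for some $j$, then $f'(A)\ge f'_j(A)>M\ge\Delta$. Otherwise $f'(A)\ge(1-\eta)f(A)\ge f(A)/2$, and hence $f'(A)+g(A)\ge(f(A)+g(A))/2\ge\Delta$. □

**Corollary 3.4** *From any representative family $\mathcal S$ for $U$ one can extract, in time $O^*(|\mathcal S|)$, a representative family of $O(\Delta^{2t-1}\,\mathrm{polylog}\,\Delta)$ valid sets.*

**Proof:** Discard the invalid members, which extend to no feasible set. Give each remaining $S$ one key for every laminar family $\mathcal L$ of non-empty subsets of $T$ on which $f_S\le M$. The key consists of $\mathcal L$, the values of $f_S$ on $\mathcal L$, and the profile of $f_S$. For each key keep one cheapest set. As $|\mathcal L|\le2t-1$, the number of keys is as claimed.

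Let $S\in\mathcal S$ and $Z\subseteq W$, with $S\cup Z$ feasible. Apply Lemma 3.3 to $f_S$ and $g_Z$ to obtain $\mathcal L$. Let $S'$ be the set kept for the corresponding key of $S$. Then $c(S')\le c(S)$ and $f_{S'}+g_Z\ge\Delta$. By Lemma 3.2, $S'\cup Z$ is feasible. □

Applying the corollary to the family of all subsets of $U$ proves part (i) of the theorem.

For the algorithms, let $\mathcal S_1,\mathcal S_2$ be representative for disjoint sets $U_1,U_2$. Then the unions $S_1\cup S_2$ with $S_i\in\mathcal S_i$ form a representative family for $U_1\cup U_2$, as we can replace the two parts of a feasible set one after the other. We grow $U$ from $\emptyset$ to $V$ by this rule, and apply Corollary 3.4 after each step. For $U=V$, a cheapest remaining set is an optimal solution.

In a $t$-hub network, let $T$ be the set of hubs. Add the components of $G-T$ one at a time, each with the family of all its subsets, and add $T$ last. Each step multiplies the size of the family by a constant before pruning. The time is $O^*(\Delta^{2t-1})$.

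Given a path decomposition of width $w$, add the nodes one at a time in the order of their last bags. Just after $v$ is added, $\Gamma(U)$ lies in the last bag of $v$ and does not contain $v$. So $|\Gamma(U)|\le w$, and the time is $O^*(\Delta^{2w-1})$. This proves (ii).

For (iii), process a nice tree decomposition [6] from the leaves to an empty root bag. At a bag $T$, let $U$ consist of the nodes that occur below this bag but not in it. We use $t=w+1$, so the pruned families have size $O^*(\Delta^{2w+1})$. An introduce step does not change $U$, and a forget step adds one node. A join step unites disjoint sets $U_1,U_2$ with $\Gamma(U_1),\Gamma(U_2)\subseteq T$. Trying all pairs gives the time $O^*(\Delta^{4w+2})$.

It remains to speed up the join step for integral costs at most $C$. No edge joins $U_1$ and $U_2$. So the union of valid sets $S_1\subseteq U_1$ and $S_2\subseteq U_2$ is valid, and $f_{S_1\cup S_2}=f_{S_1}+f_{S_2}$, where $f_{S_i}$ is defined with respect to $U_i$ and $T$.

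For each laminar family $\mathcal L$ and each pair of profiles do the following. Let $X_i$ be the set of vectors $(f_S|_{\mathcal L},c(S))$, over those $S\in\mathcal S_i$ that have the $i$th profile and satisfy $f_S\le M$ on $\mathcal L$. Compute the sumset $X_1+X_2$, with one pair of summands for each sum. For each resulting vector of values on $\mathcal L$, keep a union $S_1\cup S_2$ of least cost. The kept sets are representative, by the argument of Corollary 3.4 with $k=2$ in Lemma 3.3.

The sums lie in a box with $O(nC\Delta^{2w+1})$ integral points. So the Fast Fourier Transform computes the sumset in time $O^*(C\Delta^{2w+1})$. Summands are found by sampling, as in [19]. For each $r=0,\dots,\lceil\log_2|X_1|\rceil$, retain every element of $X_1$ with probability $2^{-r}$. Two convolutions give, for each sum, the number of surviving representations and the total of the indices of their first summands. When the number is one, the total identifies a representation. For each sum this happens with constant probability for some $r$. We repeat until all sums have representations, which takes a logarithmic expected number of rounds. Theorem 1.2 follows.

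**Remark** Counting arithmetic operations, the factor hidden in these running times is $n^{O(1)}\,\mathrm{polylog}(\Delta)$, with an additional $\mathrm{polylog}(C)$ in the last algorithm. The exponent of $n$ does not depend on $t$ or $w$.

## 4 Proof of Theorem 1.3

For the algorithm we only need a substitute for Corollary 3.4. Let $U,T,W$ be as in Section 3, and let $u_U,u_W$ now count leaving edges only. For $S\subseteq U$ and any $A\subseteq T$, possibly empty, put
$$\phi_S(A)=\min_{Y\subseteq U-S}u_U(A\cup Y),\qquad\psi_S(A)=\max_{Y\subseteq U-S}\big(d^{out}(Y)-u_U(A\cup Y)\big).$$
For $Z\subseteq W$, the set $S\cup Z$ satisfies all demands $d^{out}$ if, and only if, every $X\subseteq W-Z$ satisfies
$$\phi_S(X\cap T)+u_W(X)\ge d^{out}(X)\qquad\text{and}\qquad u_W(X)\ge\psi_S(X\cap T).$$
These conditions depend on $S$ only through the numbers $\min\{\phi_S(A),\Delta\}$ and $\max\{\psi_S(A),0\}$. Each of them lies in $\{0,\dots,\Delta\}$ and is found by at most $n$ minimum cut computations. The demands $d^{in}$ are treated in the same way in the reversed network.

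Keeping a cheapest set for each list of numbers leaves at most $(\Delta+1)^{2^{t+2}}$ sets. The algorithm of Section 3, trying all pairs at join steps, then uses $\Delta^{O(2^w)}n^{O(1)}$ operations.

For the lower bound let $t=w-3$, and take a system with $k$ columns and bandwidth $\beta=2^t+1$. Let $H$ be a set of $t$ hubs. Divide the rows into consecutive blocks of size $2^t$, and index the rows of block $l$ by the pairs $(l,B)$ with $B\subseteq H$. The non-zero entries of each column lie within two consecutive blocks. Build an acyclic network as follows.

- For each block $l$ there is a node $r_l$. For each $A\subseteq H$ there is a node $v_{l,A}$, with edges to $r_l$ and to all hubs of $H-A$.
- For each column $j$ there are nodes $y_j,z_j,\bar z_j$ and edges $y_jz_j$, $y_j\bar z_j$.
- For each non-zero entry $a=a_{(l,B),j}$ there are new nodes $p,\bar p$ and edges $pz_j$, $\bar p\bar z_j$ of capacity $a$. Every hub of $B$ has edges to both $p$ and $\bar p$, and $r_l$ has an edge to $p$.

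All unspecified capacities are $2N$. Let $D_A$ be the sum of all entries in the rows $(l',B)$ with $B\not\subseteq A$, over all blocks $l'$. Set
$$d^{out}(y_j)=1,\qquad d^{out}(v_{l,A})=D_A+\sum_{B\subseteq A}b_{(l,B)}.$$
All other demands are zero, so $\Delta\le N$.

Let $\nu_B=2^{t-|B|}$ and $\Lambda=1+\sum_{l,B}\nu_Bb_{(l,B)}$. Set
$$c(\bar z_j)=\Lambda,\qquad c(z_j)=\Lambda+\sum_{l,B}\nu_Ba_{(l,B),j}.$$
Every other node costs $(k+1)\Lambda$.

**Lemma 4.1** *There is a feasible set of cost less than $(k+1)\Lambda$ if, and only if, the system is solvable.*

**Proof:** Such a set $S$ contains only nodes $z_j$ and $\bar z_j$, and at most $k$ of them. By the demands of the nodes $y_j$, it contains exactly one from each pair. So consider any $S$ of this form. Let $x_j=1$ if $z_j\in S$ and $x_j=0$ otherwise, and put $e(l,B)=\sum_ja_{(l,B),j}x_j-b_{(l,B)}$.

Consider the contribution of an entry $a=a_{(l',B),j}$ to $\lambda(v_{l,A},S)$. If $B\not\subseteq A$, then both $p$ and $\bar p$ are reachable from $v_{l,A}$, and the contribution is $a$. If $B\subseteq A$, then it is $ax_j$ for $l'=l$, and zero otherwise. Hence $S$ is feasible exactly when
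$$\sum_{B\subseteq A}e(l,B)\ge0\qquad\text{for all }l,A.\tag{9}$$
Also, $c(S)<(k+1)\Lambda$ exactly when $\sum_{l,B}\nu_Be(l,B)\le0$. This expression is the sum of the left-hand sides of (9). So both conditions hold exactly when (9) holds with equality throughout. By induction on $|A|$, this means that all $e(l,B)$ are zero. □

Removing $H$ and all nodes $r_l$ leaves isolated nodes and caterpillars with spines $z_j,y_j,\bar z_j$. These components have pathwidth at most 1. The neighbors of each one lie in some set $H\cup\{r_l,r_{l+1}\}$. List the components in order of $l$, and add this set to their bags. We obtain a path decomposition of width at most $t+3=w$.

Since $\beta-2=2^{w-3}-1$, an algorithm as in the theorem solves systems of bandwidth $\beta$ in time $O^*(N^{\beta-2-\varepsilon})$. By Lemma 2.1(ii), (H2) fails. A system with $\beta-2$ rows has bandwidth $\beta$, so by Lemma 2.1(i), (H1) fails too. This proves Theorem 1.3.

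**Proof of Corollary 1.4:** In a simple graph with unit capacities, demands above $n$ can be lowered to $n$ without changing the feasible sets. The upper bounds follow from the algorithms above and the remark in Section 3.

For the lower bounds, take the networks of Sections 2 and 4. Replace each edge $e$ by $u(e)$ paths of length two with unit capacities. Give the new nodes demand zero and a cost above the budget. This preserves the feasible sets within the budget, and increases the pathwidth by at most one. The new network has $O^*(N)$ nodes. So an algorithm with exponent $\alpha$ in $n$ solves the corresponding systems in time $O^*(N^{\max\{\alpha,1\}})$, and Lemma 2.1 applies as before. □
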